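# Safe tuning rules for nuclear norm regression with bounded condition number: a computational threshold at twice the rank

Claude

*Autonomous unpublished manuscript*

**Summary:** We study how close a safe tuning rule for nuclear norm regularized multivariate linear regression (NMLR) can come to the best possible one. Let $\Lambda_k$ be the smallest tuning parameter above which the estimate always has rank at most $k$, and let $\kappa$ be the condition number of the design. A rule is $(\alpha,\gamma)$-competitive if it returns a value at most $\gamma\Lambda_k$ above which the rank never exceeds $\alpha k$. We show that a sequential dual projection rule is $(2,1+\varepsilon)$-competitive for all data, in time polynomial in the input length, $\kappa$ and $1/\varepsilon$. Our main result is a matching lower bound. Unless P = NP, for every fixed $\alpha\in[1,2)$ and every fixed bound $\kappa$ on the condition number, no polynomial-time rule is $(\alpha,c\kappa)$-competitive, where $c>0$ is an absolute constant. This holds even for diagonal designs. An elementary spectral rule is $(1,(1+\kappa)/2)$-competitive. Hence, if P ≠ NP, the best attainable tuning factor is of order $\kappa$ for every rank factor below 2, and drops to 1 at rank factor 2. All results concern the exact rank, and the lower bound is a worst-case statement.

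## 1 Introduction

Regression with many responses is common in genomics, econometrics and chemometrics, where the coefficient matrix is often assumed to have low rank. NMLR estimates this matrix by least squares with a nuclear norm penalty (Yuan et al. 2007; Negahban and Wainwright 2011). A user who wants at most $k$ factors must translate that requirement into a tuning parameter $\lambda$. For an orthonormal design this is immediate, because the estimate is obtained by thresholding singular values. For other designs it is not.

Optimization offers one approach. El Ghaoui et al. (2012) introduced safe rules for the LASSO, which certify zero coefficients from a region known to contain the dual solution. Wang et al. (2015) obtained such regions from properties of projections, and Zhou and Zhao (2015) studied safe subspace screening for the nuclear norm. Shang and Kong (2019) built four rules for NMLR, called PSR, PSRi, PSRfn and PSR+, which certify a rank bound on an interval of tuning parameters. They compare these rules with one another, but not with the largest interval on which the bound is true.

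Other work controls the rank or the recovery error under assumptions on the signal and the design; see Bach (2008), Bunea et al. (2011), McRae (2024) and Zhang (2026). Giesen et al. (2012) approximate whole regularization paths in objective value, which does not determine the rank. This leaves a basic question: *how close to the best tuning parameter can an efficient safe rule come?*

We answer this question for designs with condition number at most a fixed $\kappa$. Allow the rule a factor $\alpha$ in the rank, and let $\gamma^*(\alpha,\kappa)$ be the infimum of the factors in $\lambda$ attainable in polynomial time. If P ≠ NP, then

$$
c\kappa\le\gamma^*(\alpha,\kappa)\le\frac{1+\kappa}{2}\quad(1\le\alpha<2),
\qquad
\gamma^*(\alpha,\kappa)=1\quad(\alpha\ge2). \tag{1}
$$

The paper makes three contributions.

(i) We show that the dual solution always has a spectral gap at index $2k+1$ when $\lambda>\Lambda_k$. Consequently, iterating a ball test of the PSRi type is $(2,1+\varepsilon)$-competitive, in time polynomial in the input length, $\kappa$ and $1/\varepsilon$.

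(ii) For large $\kappa$ we construct data on which the dual singular value test, used with any rank bound below $2k$, loses a factor of order $\kappa$. This needs no complexity assumption.

(iii) We prove that every polynomial-time rule with a fixed rank factor below 2 suffers a loss of the same order, unless P = NP.

The main difficulty is (iii). Mairal and Yu (2012) constructed exponentially complicated LASSO paths, but the obvious embedding of the LASSO into NMLR fails: diagonal $X$ and $Y$ give a separable problem. We instead perturb many copies of one example so that they simulate a prescribed network of rectifiers.

Several ingredients are known. Our resolvent formulation comes from the variational form of the nuclear norm used by Argyriou et al. (2008). Hiding an NP-hard problem in a parametric path follows Disser and Skutella (2015). Our network combines iterated tent maps (Telgarsky 2016) with standard encodings of satisfiability (Katz et al. 2017; Sälzer and Lange 2021).

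Section 2 recalls the duality theory and defines competitive rules. Section 3 presents two rules, and Section 4 gives the lower bounds. Section 5 concludes. The proofs are in the appendix.

## 2 Preliminaries

Let $X\in\mathbb R^{n\times p}$ be nonzero, let $Y\in\mathbb R^{n\times q}$, and put $r=\min\{p,q\}$. For $\lambda>0$, NMLR is the problem

$$
\min_B\ \tfrac12\|Y-XB\|_F^2+\lambda\|B\|_*. \tag{2}
$$

Singular values are written $\sigma_1\ge\sigma_2\ge\cdots$ and are padded with zeros. The condition number $\kappa(X)$ is the ratio of the largest to the smallest *nonzero* singular value, so $n<p$ is allowed.

The dual solution is the projection $C^*(\lambda)=P_{\Omega_D}(Y/\lambda)$ onto $\Omega_D=\{C:\|X^TC\|_2\le1\}$; see Shang and Kong (2019, Section 2). Put $D(\lambda)=X^TC^*(\lambda)$. The optimality conditions are

$$
\lambda C^*(\lambda)=Y-XB^*(\lambda),\qquad D(\lambda)\in\partial\|B^*(\lambda)\|_*. \tag{3}
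$$

Let $U$ and $V$ hold the left and right singular vectors of $B^*(\lambda)$ for its nonzero singular values. The inclusion says that $\|D\|_2\le1$, $DV=U$ and $D^TU=V$. Thus the columns of $B^*(\lambda)$ lie in the range of $X^T$. Since $XB^*(\lambda)$ is unique, so is $B^*(\lambda)$. We also recover the dual test on which the earlier rules rest.

**Proposition 2.1** (Shang and Kong 2019, Theorem 2.2). *If $\sigma_{i+1}(D(\lambda))<1$, then $\operatorname{rank}B^*(\lambda)\le i$.*

The best safe tuning parameter for rank $k$ is

$$
\Lambda_k=\sup\{\lambda>0:\operatorname{rank}B^*(\lambda)>k\},\qquad \sup\emptyset=0.
$$

**Definition 2.1.** A rule maps $(X,Y,k)$ to a number $\hat\lambda$. It is *$(\alpha,\gamma)$-competitive* on a class of designs if

$$
\Lambda_{\lfloor\alpha k\rfloor}\le\hat\lambda\le\gamma\Lambda_k
$$

for every $X$ in the class, every $Y$ and every $k$.

The first inequality is safety: the rank is at most $\alpha k$ for all $\lambda>\hat\lambda$. The second limits the unnecessary shrinkage. Running times count bit operations, with rational input and output.

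## 3 Tuning parameter selection rules

In this section $\kappa=\kappa(X)$. We give a spectral rule PSRs and a rank doubling rule PSRd.

### 3.1 PSRs

The following elementary estimate is our benchmark.

**Theorem 3.1 (PSRs).** *For all $X$, $Y$ and $k$,*

$$
\sigma_{k+1}(X^TY)\le\Lambda_k\le\frac{1+\kappa}{2}\,\sigma_{k+1}(X^TY).
$$

*Hence the right-hand side is a $(1,(1+\kappa)/2)$-competitive rule.*

PSRs solves no optimization problem, and it can be evaluated to any fixed relative accuracy in polynomial time. To remove its dependence on $\kappa$, we use dual solutions.

### 3.2 PSRd

A ball test advances quickly only if the tested singular value of $D(\lambda)$ stays away from 1. At index $2k+1$ this happens automatically.

**Lemma 3.1.** *If $\lambda>\Lambda_k$, then $\sigma_{2k+1}(D(\lambda))\le\Lambda_k/\lambda$.*

The next lemma is a form of the ball estimate of Wang et al. (2015) and of Shang and Kong (2019, Lemma 3.1).

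**Lemma 3.2.** *If $0<\lambda\le\lambda_0$, then $\|D(\lambda)-D(\lambda_0)\|_F\le\kappa\sqrt r\,(\lambda_0/\lambda-1)$.*

For $\varepsilon\in(0,1]$, these lemmas lead to the following rule.

> **Algorithm PSRd.** Write $\sigma=\sigma_{k+1}(X^TY)$.
>
> **Step 0.** If $\sigma=0$, return 0. Otherwise choose rational numbers $\lambda_0\in[\kappa\sigma,2\kappa\sigma]$ and $\theta\in[\varepsilon/(16\kappa\sqrt r),\,\varepsilon/(8\kappa\sqrt r)]$. Set $i=0$.
>
> **Step 1.** Compute a number $a_i$ within $\varepsilon/8$ of $\sigma_{2k+1}(D(\lambda_i))$.
>
> **Step 2.** If $a_i>1-3\varepsilon/8$ or $\lambda_i\le\sigma$, return $\lambda_i$.
>
> **Step 3.** Set $\lambda_{i+1}=\lambda_i/(1+\theta)$, increase $i$ by one, and go to Step 1.

**Theorem 3.2 (PSRd).** *PSRd is $(2,1+\varepsilon)$-competitive on all designs. It uses $O(\kappa\sqrt r\,\varepsilon^{-1}\log(2\kappa))$ approximate dual solutions. Its running time is polynomial in the input length, $\kappa$ and $1/\varepsilon$.*

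## 4 Limits of tuning parameter selection rules

We now show that, for large $\kappa$ and unless P = NP, the factor 2 in Theorem 3.2 cannot be reduced.

### 4.1 The resolvent form

A *family* is a finite list of *nodes* $h_l>0$ and $q\times q$ *weights* $A_l\succeq0$. Its *spread* is $\max_l h_l/\min_l h_l$. For $\mu>0$ and $S\succeq0$, put $R_l=(h_lI+S)^{-1}$ and

$$
F_\mu(S)=\mu\operatorname{tr}S+\sum_l\operatorname{tr}(A_lR_l),
\qquad
\mathcal N(S,\mu)=\nabla F_\mu(S)=\mu I-\sum_lR_lA_lR_l.
$$

The function $F_\mu$ is convex and attains its minimum on $S\succeq0$. A minimizer $S(\mu)$ and its multiplier $N(\mu)=\mathcal N(S(\mu),\mu)$ are characterized by

$$
S\succeq0,\qquad N\succeq0,\qquad NS=0. \tag{4}
$$

**Lemma 4.1.** *Write $A_l=P_l^TP_l$ with $P_l$ square. Let $X$ be diagonal with blocks $h_l^{-1/2}I_q$, and let $Y$ stack the blocks $h_l^{-1/2}P_l$. Then $\kappa(X)^2$ is the spread. For $\mu=\lambda^2$,*

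$$
B^*(\lambda)^TB^*(\lambda)=\mu S(\mu)^2,\qquad D(\lambda)^TD(\lambda)=I-N(\mu)/\mu .
$$

*In particular, $S(\mu)$ is unique and has the same rank as $B^*(\lambda)$, and $N(\mu)$ is continuous.*

### 4.2 Peak families

Our building block has two responses. Its second dual singular value touches 1 at $\lambda=1$ and is below 1 elsewhere on a long interval.

**Definition 4.1.** A *peak family of range $\Gamma\ge2$* is a family with $q=2$ that has positive definite weights at three distinct nodes, and whose solution $(S_*,N_*)$ has these properties.

(a) $S_*(\mu)$ is analytic near $\mu=1$, and $S_*(1)=e_1e_1^T$.

(b) $N_*(1+\tau)=\nu_0\tau^2e_2e_2^T+O(|\tau|^3)$ for some $\nu_0>0$.

(c) $N_*(\mu)\ne0$ whenever $\mu\ge\Gamma^{-2}$ and $\mu\ne1$.

**Lemma 4.2.** *There are absolute constants $c_0,\kappa_0>0$ such that, for every $\kappa\ge\kappa_0$, some peak family with real algebraic data has range $c_0\kappa$ and spread at most $\kappa^2/2$.*

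Taking the direct sum of $k$ copies and applying Lemma 4.1 gives the following.

**Corollary 4.1.** *For every $\kappa\ge\kappa_0$ and $k\ge1$, there are data with $\kappa(X)\le\kappa$, $\Lambda_k\le1/(c_0\kappa)$ and $\sigma_{2k}(D(1))=1$.*

On these data, Proposition 2.1 cannot certify any rank below $2k$ at $\lambda=1$, however small the region containing the dual solution. This limits all four rules of Shang and Kong.

### 4.3 The lower bound

To treat arbitrary algorithms, we make the copies interact. We first encode satisfiability by a network with one real input. Write $z_+$ for the entrywise positive part of $z$.

**Lemma 4.3.** *Given a formula in conjunctive normal form, let $\ell$ be twice its number of variables, plus its number of clauses, plus one. For any $m>\ell$, one can construct in time polynomial in $m$ a strictly lower triangular $L\in\mathbb Z^{m\times m}$ and vectors $w,w_0\in\mathbb Z^m$, with entries bounded by 3 in absolute value, such that the solution of*

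$$
z=Lz_++tw+w_0 \tag{5}
$$

*has the following properties.*

*(a) If the formula is unsatisfiable, then $z_j\ge\max\{1,|t|\}$ for all $j>\ell$ and all $t\in\mathbb R$.*

*(b) If it is satisfiable, then some $t\in[-1,1]$ gives $z_j=-1$ for all $j>\ell$.*

We place one coordinate of this network in each of $m$ copies of a peak family. The copies receive slightly different active eigenvalues, which lets us adjust the Hessian of $F_\mu$ one column at a time. Near $\lambda=1$, the regularization path then evaluates the network.

**Theorem 4.1.** *Fix $\kappa\ge\kappa_0$. Given a formula and $m>\ell$ as in Lemma 4.3, one can compute in time polynomial in $m$ a rational diagonal $X$ with $\kappa(X)\le\kappa$ and a rational $Y$ with the following properties.*

*(a) If the formula is unsatisfiable, then $\operatorname{rank}B^*(\lambda)\le m+\ell$ for all $\lambda\ge1/(c_0\kappa)$.*

*(b) If it is satisfiable, then $\operatorname{rank}B^*(\lambda)\ge2m-\ell$ for some $\lambda>1/2$.*

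Our main result follows.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Fix $\kappa\ge1$ and $\alpha\in[1,2)$. Unless P = NP, no polynomial-time rule is $(\alpha,c\kappa)$-competitive on diagonal designs with condition number at most $\kappa$.*

No rule has $\gamma<1$, as the examples $X=Y=I$ show. Theorems 3.1, 3.2 and 4.2 therefore prove (1).

**Remark 4.1.** The lower bound is informative only when $c\kappa\ge1$, and we have not optimized $c$. The additional singular values produced in Theorem 4.1(b) are exponentially small. The theorem concerns exact rank, as safe rules do, and makes no claim about numerical rank or random data.

## 5 Conclusion

For bounded condition number, a sequential dual projection rule comes arbitrarily close to the best tuning parameter in polynomial time if it may double the rank. With any smaller fixed rank factor, no polynomial-time rule improves on the worst-case guarantee of the spectral rule by more than an absolute constant, unless P = NP. We have not determined the best constant in (1), or what is attainable in polynomial time when $\kappa$ is exponentially large.

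## Appendix A: Main tools

### Appendix A1: Projections and singular values

Projection onto a nonempty closed convex set is nonexpansive. If $P(y)=x$, then $P(x+t(y-x))=x$ for every $t\ge0$. We also use Weyl's inequality $\sigma_{i+j-1}(A+B)\le\sigma_i(A)+\sigma_j(B)$.

### Appendix A2: The Hessian of the resolvent form

The Hessian $\mathcal H$ of $F_\mu$ acts on symmetric matrices and satisfies

$$
\langle\Delta,\mathcal H\Delta\rangle=2\sum_l\operatorname{tr}(R_lA_lR_l\,\Delta R_l\Delta). \tag{6}
$$

At a fixed diagonal point $\bar S\succeq0$, we may describe the weights by $W_l=R_lA_lR_l$. Writing $\Delta_i$ for column $i$ of $\Delta$, we have

$$
\mathcal N(\bar S,\mu)=\mu I-\sum_lW_l,\qquad
\langle\Delta,\mathcal H\Delta\rangle=\sum_i\Delta_i^T\,T(\bar S_{ii})\,\Delta_i,\qquad
T(x)=\sum_l\frac{2W_l}{h_l+x}. \tag{7}
$$

**Lemma A.1.** *For $d+1$ distinct nodes and $d$ distinct points $x_i\ge0$, the linear map $(W_l)\mapsto(\sum_lW_l,T(x_1),\ldots,T(x_d))$ is a bijection on tuples of symmetric matrices.*

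*Proof.* If $\sum_lW_l=0$, each entry of $T(x)\prod_l(h_l+x)$ is a polynomial of degree at most $d-1$. If it vanishes at $d$ points, then $T=0$, so every $W_l=0$. The dimensions agree. ∎

## Appendix B: The proofs of results in Sections 3 and 4

Projecting the columns of $Y$ onto the range of $X$ changes none of $B^*$, $D$ and $X^TY$. In the proofs for Section 3 we assume that this has been done.

**Proof of Theorem 3.1.** Put $\sigma=\sigma_{k+1}(X^TY)$. By (3),

$$
X^TY=X^TXB^*(\lambda)+\lambda D(\lambda). \tag{8}
$$

If $\lambda>\Lambda_k$, the first term on the right has rank at most $k$, so $\sigma\le\lambda$. Hence $\sigma\le\Lambda_k$.

Now suppose $\operatorname{rank}B^*(\lambda)>k$. The range of $V$ contains a unit vector $v$ with $\|X^TYv\|\le\sigma$. Put $y=Yv$ and $f=XB^*v$. Then $X^T(y-f)=\lambda Dv$ has norm $\lambda$, and

$$
\langle f,y-f\rangle=\lambda v^TB^{*T}Dv\ge0.
$$

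Thus $\|y/2-f\|\le\|y\|/2$. Since $y$ lies in the range of $X$,

$$
\lambda\le\tfrac12\|X^Ty\|+\tfrac12\|X\|_2\|y\|\le\tfrac12(1+\kappa)\sigma. \qquad∎
$$

**Proof of Lemma 3.1.** Since $\operatorname{rank}B^*(\lambda)\le k$, equation (8) and Weyl's inequality give $\lambda\sigma_{2k+1}(D)\le\sigma_{k+1}(X^TY)\le\Lambda_k$. ∎

**Proof of Lemma 3.2.** Put $C_0=C^*(\lambda_0)$ and $t=\lambda_0/\lambda$. By Appendix A1, $C_0=P_{\Omega_D}(Y/\lambda+(1-t)C_0)$. Hence $\|C^*(\lambda)-C_0\|_F\le(t-1)\|C_0\|_F$. The columns of $C_0$ lie in the range of $X$, so $\|X\|_2\|C_0\|_F\le\kappa\|D(\lambda_0)\|_F\le\kappa\sqrt r$. ∎

**Proof of Theorem 3.2.** Theorem 3.1 settles the case $\sigma=0$ and gives safety above $\lambda_0$. If the algorithm passes Step 2 at $\lambda_i$, then $\sigma_{2k+1}(D(\lambda_i))\le1-\varepsilon/4$. By Lemma 3.2, this singular value is at most $1-\varepsilon/8$ on $[\lambda_{i+1},\lambda_i]$. Proposition 2.1 proves safety there.

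If $\lambda_i>(1+\varepsilon)\Lambda_k$, then $\lambda_i>\sigma$, and Lemma 3.1 gives

$$
a_i\le(1+\varepsilon)^{-1}+\varepsilon/8\le1-3\varepsilon/8.
$$

So the algorithm does not stop at such a point. It does stop within $O(\theta^{-1}\log(2\kappa))$ iterations, since $\lambda_0\le2\kappa\sigma$.

Step 1 requires approximate minimization of a strongly convex quadratic over $\Omega_D\cap\{\|C\|_F\le1+\|Y\|_F/\lambda_i\}$. This convex body contains an explicit ball about 0 and has a polynomial-time membership test. The ellipsoid method performs the step in polynomial time (Grötschel et al. 1988). ∎

**Proof of Lemma 4.1.** Let $Z$ stack the blocks $P_lR_l$, and put $B=ZS$. Since $I-R_lS=h_lR_l$, we have $X^T(Y-XB)=Z$. Also $Z^TZ=\mu I-N$. By (4), $\|Z\|_2\le\lambda$ and $B^TB=\mu S^2$, and

$$
\langle Z,B\rangle=\mu\operatorname{tr}S=\lambda\|B\|_*.
$$

Thus $Z/\lambda\in\partial\|B\|_*$. It follows that $B=B^*(\lambda)$ and $D(\lambda)=Z/\lambda$. ∎

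**Proof of Lemma 4.2.** Define

$$
P(t)=\prod_{l=1}^3(l+t),\quad
\phi(t)=\sum_{l=1}^3\frac1{l+t},\quad
f_l(t)=\Big(\frac1t+\phi(t)\Big)\frac{P(t)}{l+t},\quad
\Psi=\sum_{l=1}^3l f_l^2 .
$$

Up to affine terms, $f_1,f_2,f_3$ equal

$$
\frac6t+\frac2{1+t},\qquad\frac3t-\frac1{2+t},\qquad\frac2t+\frac2{3+t}.
$$

So $f_l>0$ and $f_l''>0$ on $(0,\infty)$. Hence $\Psi''>0$, and $\Psi\to\infty$ at both ends.

Put $\beta_*=\frac12\sqrt{\min\Psi}$. Fix a rational $a\in(0,1)$ such that $144(2\beta_*)^2a^2\le1/2$ and the minimizer of $\Psi$ lies in $(a,1/a)$. Let $\beta\in[\beta_*/2,2\beta_*]$, and let $\delta>0$ be rational and smaller than a suitable absolute constant. In particular, assume $\delta\le\min\{a^2,1/2\}$ and $5\beta^2\delta^2\le1$.

Take nodes $h_0=\delta^2$ and $h_l=l$ for $l=1,2,3$. Take weights $A_l=h_lK_l$, where

$$
K_0=e_1e_1^T,\qquad
K_l=\begin{pmatrix}1&\beta\delta\chi_l\\ \beta\delta\chi_l&5\beta^2\delta^2\end{pmatrix}\succ0,\qquad
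(\chi_1,\chi_2,\chi_3)=(1,-2,1).
$$

For $t\ge0$, the matrix $\Phi(t)=\sum_{l=0}^3K_l/(h_l+t)$ has entries

$$
\Phi_{11}=\frac1{\delta^2+t}+\phi(t),\qquad
\Phi_{12}=\frac{2\beta\delta}{P(t)},\qquad
\Phi_{22}=5\beta^2\delta^2\phi(t).
$$

Its leading eigenvector is $v=(\cos\vartheta,\sin\vartheta)^T$, where $0<\vartheta<\pi/4$ and $\tan2\vartheta=2\Phi_{12}/(\Phi_{11}-\Phi_{22})$. Therefore

$$
\vartheta\le2\beta\delta(\delta^2+t)/P(t).
$$

Put $v_\perp=(-\sin\vartheta,\cos\vartheta)^T$ and $S=tvv^T$. In the basis $(v,v_\perp)$, the matrix $\sum_lR_lA_lR_l$ has off-diagonal entry $v^T\Phi(t)v_\perp=0$. Its diagonal entries are

$$
\mu_1(t)=\sum_{l=0}^3\frac{h_l\,v^TK_lv}{(h_l+t)^2},\qquad \mu_2(t)=v_\perp^T\Phi(0)v_\perp .
$$

Whenever $\mu_2(t)\le\mu_1(t)$, condition (4) shows that the solution at $\mu=\mu_1(t)$ is

$$
S=tvv^T,\qquad N=(\mu_1-\mu_2)v_\perp v_\perp^T. \tag{9}
$$

We have $\frac12(1+t)^{-2}\le\mu_1\le13t^{-2}$ and $\mu_2\le\Phi_{11}(0)\vartheta^2+\Phi_{22}(0)$. Hence

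$$
\frac{\mu_2}{\mu_1}\le16\beta^2\frac{(\delta^2+t)^2}{(1+t)^4}+20\beta^2\delta^2(1+t)^2 .
$$

On $[0,a]\cup[1/a,a/\delta]$, this is at most $144\beta^2a^2\le1/2$.

On $[a,1/a]$, the functions $\mu_1$ and $\mu_2$ extend analytically to $\delta=0$, because $\delta^{-1}\sin\vartheta$ does. At $\delta=0$,

$$
\mu_1=\sum_{l=1}^3\frac{l}{(l+t)^2},\qquad\frac{\mu_1}{\mu_2}=\frac{\Psi}{4\beta^2}.
$$

For small $\delta$ we therefore have $\mu_1'<0$ and $(\mu_1/\mu_2)''>0$ on this interval, uniformly in $\beta$. The minimum of $\mu_1/\mu_2$ there is close to 4 at $\beta=\beta_*/2$ and close to $1/4$ at $\beta=2\beta_*$.

Choose $\beta$ so that the minimum equals 1. This condition is semialgebraic over the real algebraic numbers, so $\beta$ can be taken algebraic. The minimum is attained at a unique point $t_0$, which is interior and algebraic.

Put $\mu_0=\mu_1(t_0)\ge a^2/8$. Near $\mu_0$, formula (9) is analytic in $\mu$, and $\mu_1-\mu_2$ has a zero of order exactly two. By the intermediate value theorem, (9) covers all $\mu\in[13\delta^2/a^2,\mu_1(0)]$, with $N\ne0$ unless $\mu=\mu_0$. For $\mu\ge\mu_1(0)$, the solution is $S=0$ with $N=\mu I-\Phi(0)\ne0$.

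It remains to normalize. Dividing the weights by $\mu_0$ moves the peak to $\mu=1$. The scaling

$$
(h_l,A_l)\mapsto(sh_l,s^2A_l) \tag{10}
$$

maps $(S,N)$ to $(sS,N)$, so a scaling and a rotation give $S(1)=e_1e_1^T$. The resulting family has range $a^2/(11\delta)$ and spread $3/\delta^2$. Take $\delta\in[3/\kappa,4/\kappa]$, $c_0=a^2/44$, and $\kappa_0$ large enough. ∎

**Proof of Lemma 4.3.** Put $y_1=t$ and $y_{i+1}=3(y_i)_++3(-y_i)_+-2$. The coordinates of $z$ are, in order:

- $y_i$ and $-y_i$ for each variable $i$, representing its two literals;
- for each clause, 1 minus three times the sum of the positive parts of its distinct literals;
- one coordinate $z_\ell=(y_1)_++(-y_1)_+-1$;
- $m-\ell$ copies of $2\sum_{j\text{ a clause}}(z_j)_++(z_\ell)_+-1$.

Suppose the formula is unsatisfiable, and declare variable $i$ true when $y_i>0$. Some clause is false, and its coordinate equals 1. This gives (a).

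Given a satisfying assignment, set the last $y_i$ to $\pm1$ and define $y_i=\pm(y_{i+1}+2)/3$ backwards, with signs given by the assignment. Then $1/3\le|y_i|\le1$ for all $i$. Every clause coordinate and $z_\ell$ are nonpositive, which gives (b). ∎

**Proof of Theorem 4.1.** Fix the peak family of Lemma 4.2, with $\Gamma=c_0\kappa$. Its data lie in a fixed real number field, in which we compute exactly until a final rounding.

Constants below depend only on this family. We write $O_m(x)$ for a quantity of norm at most $Cm^Cx$. Set

$$
\tau_0=m^{-C_1},\qquad\omega=\tau_0^3,\qquad\rho=2^{-m^{C_2}},\qquad\eta=\rho^{6m},
$$

where first $C_1$ and then $C_2$ are chosen as sufficiently large integers. The constants in $O_m$ do not depend on these choices.

*Step 1: Independent copies.* Let $\mathcal H_*$ and $T_*$ be given by (7) for the peak family at $e_1e_1^T$. Differentiating $N_*(\mu)$ at 1 gives $\mathcal H_*S_*'(1)=-I$. Moreover $S_*'(1)_{22}=0$, because $S_*(\mu)_{22}\ge0$ vanishes at 1. So the numbers $g_{ij}=\langle e_ie_i^T,\mathcal H_*^{-1}e_je_j^T\rangle$ satisfy

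$$
g:=g_{22}=-g_{12}>0,\qquad g':=g_{11}+g_{12}=\langle I,\mathcal H_*^{-1}I\rangle>0. \tag{11}
$$

Put $s_j=1+\omega j/m$ and $\Sigma=\operatorname{diag}(s_1,\ldots,s_m)$. Let $\mathcal F^0$ be the direct sum of $m$ copies of the peak family, with copy $j$ scaled by $s_j$ as in (10). Its solution is

$$
S^0(\mu)=\bigoplus_js_jS_*(\mu),\qquad N^0(\mu)=\bigoplus_jN_*(\mu).
$$

Call the two coordinates of copy $j$ $a_j$ and $b_j$. The subscripts $a$ and $b$ denote the corresponding sets of $m$ coordinates. Let $\iota(M)$ have $bb$ block $M$ and all other blocks zero. We use (7) at $\bar S=S^0(1)$.

Add $m+2$ equally spaced new nodes within the existing range, each with $W=\omega I$. In each copy $j$, apply Lemma A.1 to its three positive definite weights to restore the $j$th diagonal blocks of $\sum_lW_l$, $T(0)$ and $T(s_j)$. Up to scaling this is a fixed linear system. The changes are $O_m(\omega)$ and preserve positivity.

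The family is still block diagonal. Write $T_j$ for block $j$ of $T$, and $\Delta^j$ for diagonal block $j$ of $\Delta$. For $i<j$ put

$$
x^{ij}=(\Delta_{a_ia_j},\Delta_{a_ib_j},\Delta_{b_ia_j},\Delta_{b_ib_j})^T.
$$

Square brackets denote evaluation of a quadratic form. By (7), the Hessian form is now

$$
\sum_js_j^{-1}\mathcal H_*[\Delta^j]+\sum_{i<j}H^{ij}[x^{ij}], \tag{12}
$$

where

$$
H^{ij}[x]=T_j(s_i)[x_1,x_2]+T_i(s_j)[x_1,x_3]+T_i(0)[x_2,x_4]+T_j(0)[x_3,x_4].
$$

*Step 2: Coupling the copies.* Fix $i<j$ and write $H=H^{ij}$, a positive definite $4\times4$ matrix. We have $H_{14}=H_{23}=0$. Also $s_iH_{24}=s_jH_{34}$, since $T_j(0)=T_*(0)/s_j$. Define

$$
\varphi=\Big(1,\ \frac{s_iH_{13}}{s_jH_{33}},\ -\frac{H_{13}}{H_{33}},\ 0\Big)^T,\qquad
\psi=\Big(1,\ -\frac{H_{12}}{H_{22}},\ \frac{s_jH_{12}}{s_iH_{22}},\ 0\Big)^T.
$$

Then $H\varphi$ is supported on coordinates 1 and 2, and $H\psi$ on coordinates 1 and 3. Since $T_j(s_i)=T_*(1)+O_m(\omega)$,

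$$
\varphi^TH\psi=2T_*(1)_{11}-\frac{2T_*(1)_{12}^2}{T_*(1)_{22}+T_*(0)_{11}}+O_m(\omega).
$$

This is bounded below by a positive constant, because $T_*(0)$ and $T_*(1)$ are positive definite.

Let $J=O_m(\rho^2)$ be any symmetric $m\times m$ matrix. Put $u_j=\Delta_{a_ja_j}$ and

$$
\xi^{ij}=\rho u_i\varphi+\frac{J_{ij}}{\rho\,\varphi^TH\psi}\,u_j\psi .
$$

We claim that the Hessian form can be changed exactly to

$$
\mathcal H[\Delta]=\sum_js_j^{-1}\mathcal H_*[\Delta^j]-u^TJu+\sum_{i<j}H^{ij}[x^{ij}-\xi^{ij}]. \tag{13}
$$

In the difference between (13) and (12), the terms $u_iu_j$ with $i\ne j$ cancel. The remaining monomials are

$$
u_i^2,\qquad u_ix^{ij}_1,\qquad u_ix^{ij}_2,\qquad u_jx^{ij}_1,\qquad u_jx^{ij}_3,
$$

with coefficients $O_m(\rho)$. Each is a product of two entries from a single column $a_i$ or $a_j$ of $\Delta$. The $s_j$ are distinct and nonzero, so by (7) the difference is produced by changes of size $O_m(\rho)$ in $T(s_1),\ldots,T(s_m)$.

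Apply Lemma A.1 at the $m+2$ new nodes to make these changes while keeping $\sum_lW_l$ and $T(0)$ fixed. The inverse of this linear system has polynomial bit length and does not depend on $\rho$. For large $C_2$, each new $W_l$ changes by at most $\omega/2$.

Call the resulting family $\mathcal F^1$. It is within $O_m(\omega)$ of $\mathcal F^0$, its gradient vanishes at $(\bar S,1)$, and its Hessian there is $\mathcal H$.

For $y\in\mathbb R^m$ and $\tau\in\mathbb R$, consider $\Delta=\mathcal H^{-1}(\iota(\operatorname{diag}y)-\tau I)$. It minimizes $\frac12\mathcal H[\Delta]$ minus a linear function of the diagonal entries. Thus $x^{ij}=\xi^{ij}$ for all $i<j$. The fourth coordinate of $\xi^{ij}$ is zero, so $\Delta_{bb}$ is diagonal. Putting $f=Ju$ and using (11), the remaining optimality equations give

$$
u=\Sigma(g_{11}f-gy-g'\tau\mathbf 1),\qquad \Delta_{bb}=\operatorname{diag}\big(g\Sigma(y-f)\big).
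$$

Given a symmetric $Q=O_m(\rho^2)$, put $\tilde J=g^{-2}\Sigma^{-1}Q\Sigma^{-1}$ and choose $J=\tilde J(I+g_{11}\Sigma\tilde J)^{-1}$. This $J$ is symmetric and $O_m(\rho^2)$, and it gives $f=-\tilde J\Sigma(gy+g'\tau\mathbf 1)$. With $G=g\Sigma+Q$, we obtain

$$
\big[\mathcal H^{-1}(\iota(\operatorname{diag}y)-\tau I)\big]_{bb}
=\operatorname{diag}\big(Gy+\tau(g'/g)Q\mathbf 1\big). \tag{14}
$$

*Step 3: Inserting the network.* Put $\Theta=\operatorname{diag}(\rho^2,\rho^4,\ldots,\rho^{2m})$. For $i<j$ set

$$
Q_{ji}=Q_{ij}=-gs_iL_{ji}\rho^{2(j-i)}.
$$

Choose the diagonal of $Q$ so that $(g'/g)Q\mathbf 1=-\Theta w$. Then $Q=O_m(\rho^2)$.

Put $d=G^{-1}\Theta w_0$, and subtract $\eta\,\iota(\operatorname{diag}d)$ from $W_l$ at one new node. This weight remains positive definite. Form $X$ and $Y$ as in Lemma 4.1, and round them to rationals so that nodes and weights change by $O_m(\eta^2)$.

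Call the final family $\mathcal F$. Its spread is at most $\kappa^2$. The construction uses only linear algebra of polynomial size and polynomially many digits, so it takes polynomial time.

We next analyze a model equation, which Step 5 will relate to the true path. Put $K=-Q(g\Sigma)^{-1}$. For $\tau\in\mathbb R$, let $\zeta$ solve

$$
\zeta=K\zeta_++\Theta(\tau w+\eta w_0)+\nu_0\tau^2G\mathbf 1, \tag{15}
$$

and let $\zeta^0$ solve the same equation without the last term. Both maps are contractions, since $K=O_m(\rho^2)$. Subtracting the equations gives

$$
\zeta-\zeta^0=\nu_0g\tau^2\Sigma\mathbf 1+O_m(\rho^2\tau^2).
$$

We have $\Theta^{-1}K\Theta=L+L'$ with $L'=O_m(\rho^2)$. So $z'=\Theta^{-1}\zeta^0/\eta$ solves (5) at $t=\tau/\eta$ with the extra term $L'z'_+$. Induction on the coordinates gives

$$
\|z'-z\|_\infty\le4^m\|L'z'_+\|_\infty,\qquad\|z\|_\infty\le6\cdot4^m\max\{1,|t|\}.
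$$

For large $C_2$ it follows that $\|z'-z\|_\infty\le\frac12\max\{1,|t|\}$. Since $\eta\rho^{2j}\ge\rho^{8m}$, Lemma 4.3 gives a constant $c_1>0$ such that, simultaneously for all $j>\ell$,

$$
\begin{aligned}
&\text{if unsatisfiable:}&&\zeta_j\ge c_1(\rho^{8m}+\tau^2)&&\text{for every }\tau;\\
&\text{if satisfiable:}&&\zeta_j\le-c_1(\rho^{8m}+\tau^2)&&\text{for some }|\tau|\le\eta.
\end{aligned} \tag{16}
$$

In the second case we used $\tau^2\le\rho^{12m}$.

Put $\nu=(g\Sigma)^{-1}\zeta_+$ and $e=(-\zeta)_+$. These vectors are nonnegative and have disjoint supports. By (14) and (15),

$$
\operatorname{diag}e=\Big[\mathcal H^{-1}\big(\iota(\operatorname{diag}\nu-\nu_0\tau^2I-\eta\operatorname{diag}d)-\tau I\big)\Big]_{bb}. \tag{17}
$$

*Step 4: Away from the peak.* Let $\mu=1+\tau\ge\Gamma^{-2}$, and let $(S,N)$ be the solution for $\mathcal F$. Comparing objective values with the value at zero shows that $S$ and $S^0$ have trace $O_m(1)$.

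All our families have $O(m)$ nodes in a fixed compact subset of $(0,\infty)$. On $S\succeq0$, the first two derivatives of their gradients are therefore $O_m(1)$. Changing the data by $O_m(x)$ changes the gradient and these derivatives by $O_m(x)$.

The sum of $m$ unscaled copies has a weight bounded below by a constant multiple of $I$. By (6), its Hessian has inverse $O_m(1)$ on positive semidefinite matrices of trace $O_m(1)$. Our families differ from this sum by $O_m(\omega)$, so the same holds for them.

Let $\mathcal N$ and $\mathcal N^0$ be the gradients for $\mathcal F$ and $\mathcal F^0$. Put $\mathcal P=\mathcal N-\mathcal N^0$, which does not depend on $\mu$, and $\Delta=S-S^0$. By (4), $\langle N-N^0,\Delta\rangle\le0$. Also

$$
N-N^0=\mathcal N(S,\mu)-\mathcal N(S^0,\mu)+\mathcal P(S^0). \tag{18}
$$

Strong convexity now gives

$$
\|\Delta\|_F+\|N-N^0\|_F=O_m(\|\mathcal P(S^0)\|_F)=O_m(\omega). \tag{19}
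$$

The multiplier $N_*(\mu)$ is continuous and grows linearly for large $\mu$. By Definition 4.1, $\|N_*(\mu)\|_2\ge c_2\min\{1,\tau^2\}$ for a constant $c_2>0$. If $|\tau|\ge\tau_0$, then $N^0$ has $m$ eigenvalues at least $c_2\tau_0^2$. Since $\omega=\tau_0^3$, (19) gives $\operatorname{rank}N\ge m$. Thus $\operatorname{rank}S\le m$ in this region.

*Step 5: Near the peak.* Let $|\tau|\le\tau_0$, and put

$$
\mathcal E=\omega\tau^2+|\tau|^3+\eta|\tau|+\eta^2.
$$

We have $\eta|\tau|+\eta^2\le2\sqrt\eta\,(\eta+\tau^2)\le2\rho^m(\rho^{8m}+\tau^2)$. Hence

$$
\mathcal E\le3\tau_0(\rho^{8m}+\tau^2). \tag{20}
$$

Let $\mathcal H^0$ be the Hessian for $\mathcal F^0$ at $\bar S$, and let $\dot S=(S^0)'(1)$. Step 1 gives $\mathcal H^0\dot S=-I$ and $\dot S_{bb}=0$. The gradients for $\mathcal F^1$ and $\mathcal F^0$ agree at $\bar S$, and their first two derivatives differ by $O_m(\omega)$. Taylor's theorem therefore gives

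$$
\mathcal P(S^0)=\tau(\mathcal H-\mathcal H^0)\dot S+\eta\,\iota(\operatorname{diag}d)+O_m(\omega\tau^2+\eta|\tau|+\eta^2).
$$

By the first equality in (19), both $\Delta$ and $N-N^0$ are $O_m(\omega|\tau|+\eta)$. Between $S^0$ and $S$, the Hessian for $\mathcal F$ is $\mathcal H+O_m(|\tau|+\eta)$. So (18) yields

$$
\Delta+\tau\dot S=\mathcal H^{-1}\big(N-N^0-\eta\,\iota(\operatorname{diag}d)-\tau I\big)+O_m(\mathcal E). \tag{21}
$$

The block $S_{aa}$ is close to $I$. Put $E=S_{bb}-S_{ba}S_{aa}^{-1}S_{ab}\succeq0$, so that $\operatorname{rank}S=m+\operatorname{rank}E$. The corresponding Schur complement of $S^0$ is zero. Both $S_{ab}$ and $S^0_{ab}$ are $O_m(|\tau|+\eta)$, so

$$
E=\Delta_{bb}+O_m(\mathcal E).
$$

From $NS=0$ we get $N_{bb}E=0$ and $N_{\cdot a}=-N_{\cdot b}S_{ba}S_{aa}^{-1}$. Since $N=O_m(\tau^2+\omega|\tau|+\eta)$, it follows that $N=\iota(N_{bb})+O_m(\mathcal E)$. Also $N^0=\nu_0\tau^2\iota(I)+O_m(|\tau|^3)$. Taking the $bb$ block of (21) and subtracting (17), we find

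$$
E-\operatorname{diag}e=\big[\mathcal H^{-1}\iota(N_{bb}-\operatorname{diag}\nu)\big]_{bb}+O_m(\mathcal E).
$$

Both $(E,N_{bb})$ and $(\operatorname{diag}e,\operatorname{diag}\nu)$ are complementary pairs of positive semidefinite matrices. So the left side has nonpositive inner product with $N_{bb}-\operatorname{diag}\nu$. Since $\mathcal H$ is positive definite and both $\mathcal H$ and $\mathcal H^{-1}$ are $O_m(1)$,

$$
N_{bb}=\operatorname{diag}\nu+O_m(\mathcal E),\qquad E=\operatorname{diag}e+O_m(\mathcal E).
$$

By (20), for large $C_1$ these errors are smaller than the lower bounds that (16) gives for $\nu_j$ or $e_j$ with $j>\ell$.

If the formula is unsatisfiable, then $\operatorname{rank}N\ge m-\ell$ for every $|\tau|\le\tau_0$, and hence $\operatorname{rank}S\le m+\ell$. Together with Step 4 and Lemma 4.1, this proves (a).

If it is satisfiable, then $\operatorname{rank}E\ge m-\ell$ for some $|\tau|\le\eta$. Thus $\operatorname{rank}B^*(\lambda)\ge2m-\ell$ at $\lambda=\sqrt{1+\tau}>1/2$. This proves (b). ∎

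**Proof of Theorem 4.2.** Take $c=\min\{c_0/2,1/\kappa_0\}$. If $\kappa<\kappa_0$, then $c\kappa<1$, and the example $X=Y=I_2$ with $k=1$ excludes every rule.

Otherwise apply Theorem 4.1 with $m=\ell\lceil3/(2-\alpha)\rceil$, and put $k=m+\ell$. Then $2m-\ell>\alpha k$. Let $\hat\lambda$ be the output of an $(\alpha,c\kappa)$-competitive rule. If the formula is unsatisfiable, then $\hat\lambda\le c\kappa\Lambda_k\le1/2$. If it is satisfiable, then $\hat\lambda\ge\Lambda_{\lfloor\alpha k\rfloor}>1/2$. A polynomial-time rule would therefore decide satisfiability in polynomial time. ∎
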